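# A short convergence proof for the dual algorithm in convex generalized fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Barros, Frenk, Schaible and Zhang for their dual algorithm is proved from first principles. The hypotheses are the original ones: a compact convex feasible set, continuous convex numerators and continuous positive concave denominators, with either all numerators nonnegative or all denominators affine. A least-squares argument shows that there is no duality gap. One chain of inequalities then gives the stopping criterion, strict ascent, convergence and the original error bound. No minimax theorem, separation theorem or subgradient is invoked. The same chain covers the scaled algorithm, and gives superlinear convergence of both versions when the single-ratio problem of each dual optimum has a unique solution. An example shows that the error bound is sharp.

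*Keywords:* Generalized fractional programming; Dinkelbach-type algorithms; Duality; Rate of convergence

## 1. Introduction

A generalized fractional program asks for a point at which the largest of finitely many ratios is as small as possible. The standard methods replace each ratio by a difference that depends on a parameter. This idea goes back to Dinkelbach [6] for one ratio, with rates of convergence due to Schaible [11], and Crouzeix, Ferland and Schaible [5] carried it over to several ratios. Duality for several ratios is studied in [4,10].

For convex problems, Barros, Frenk, Schaible and Zhang [1] introduced a dual algorithm that approaches the optimal value from below. Their main theorem [1, Theorem 3.1] establishes its convergence and bounds the error reduction in each iteration. Later work treats the standard dual [2], general min–max fractional programs [9] and a proximal version [7].

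This note gives a short, self-contained proof of that theorem under the hypotheses of [1], with the same constants. The parametric function is evaluated at only one parameter value in each iteration, so nothing has to be known about its dependence on the parameter. The only existence theorem needed is that of Weierstrass. One index range in the printed statement is off by one when the algorithm terminates, and it is corrected here.

Section 2 recalls the algorithm and discusses earlier arguments. Section 3 contains the whole proof of the main theorem. The last two sections are supplements: Section 4 treats scaling and superlinear convergence, and Section 5 gives an example.

## 2. The dual algorithm for generalized fractional programming

Let $f=(f_1,\dots,f_m)^T$ and $g=(g_1,\dots,g_m)^T$. The following hypotheses of [1] are in force throughout.

**(A1)** The set $\mathcal X\subset\mathbb R^n$ is nonempty and compact, $f$ and $g$ are continuous on $\mathcal X$, and every $g_i$ is positive on $\mathcal X$.

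**(A2)** The set $\mathcal X$ is convex, every $f_i$ is convex and every $g_i$ is concave on it. Either all $f_i$ are nonnegative or all $g_i$ are affine on $\mathcal X$.

The primal problem is

$$(P)\qquad \mu^*:=\min_{x\in\mathcal X}\ \max_{1\le i\le m}\frac{f_i(x)}{g_i(x)}.$$

Vector inequalities are componentwise. Put $e:=(1,\dots,1)^T$ and $\Sigma:=\{y\in\mathbb R^m: y\ge0,\ e^Ty=1\}$. For $y\in\Sigma$ and $\mu\in\mathbb R$ define

$$r(x,y):=\frac{y^Tf(x)}{y^Tg(x)},\qquad c(y):=\min_{x\in\mathcal X}r(x,y),\qquad F(y,\mu):=\min_{x\in\mathcal X}y^T\bigl(f(x)-\mu g(x)\bigr),$$

and let $\mathcal X_y(\mu)$ be the set of minimizers in the last problem. The two objectives are linked by the identity

$$y^T\bigl(f(x)-\mu g(x)\bigr)=\bigl(r(x,y)-\mu\bigr)\,y^Tg(x).\tag{1}$$

If $\delta$ and $\Delta$ are the smallest and largest values taken by the $g_i$ on $\mathcal X$, then $0<\delta\le y^Tg(x)\le\Delta$ for all $x\in\mathcal X$ and $y\in\Sigma$.

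As pointwise minima of continuous functions, $c$ and $F(\cdot,\mu)$ are upper semicontinuous, so they attain their maxima on $\Sigma$. Hence the dual problem

$$(Q)\qquad \max_{y\in\Sigma}c(y)$$

has a solution, and the following algorithm [1, Algorithm 3.1] is well defined.

**Algorithm 2.1** (Dual algorithm).

- *Step 0.* Choose $y_0\in\Sigma$ and set $k:=1$.
- *Step 1.* Choose any maximizer $y_k$ of $F(\cdot,c(y_{k-1}))$ on $\Sigma$.
- *Step 2.* If $F(y_k,c(y_{k-1}))=0$, stop. Otherwise increase $k$ by one and return to Step 1.

The convergence proof in [1] draws on five ingredients:

1. the root characterization of the optimal value, imported from [5];
2. Sion's minimax theorem [12], with the quasiconvexity and quasiconcavity needed to apply it;
3. the continuity of $c$;
4. a description of the level sets of $c$;
5. a formula for the subdifferential of $-F(y,\cdot)$.

The main theorem needs only the easier inclusion in that formula. The superlinear results use the whole formula, together with upper semicontinuity of subdifferential maps. Below, Lemma 3.1 replaces the second ingredient, and Lemma 3.2 replaces the first, fourth and fifth. The third is not needed. This itemized comparison is with [1]. I know of no shorter complete proof in the later literature, although I have not compared [2,7,9] line by line.

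The devices used here are classical. Lemma 3.1 is in essence a compact case of the theorem of the alternative of Fan, Glicksberg and Hoffman [8], and Jagannathan and Schaible [10] already derived fractional duality from a theorem of that kind. Its proof adapts the nearest-point argument found in [13]. A related variational proof of the minimax theorem, due to Nikaidô, is presented in [3]. Inserting the minimizer of one problem into another, as in Lemma 3.2, is familiar from the primal analyses [5,11]. The estimate (5) below appears as (16)–(17) in [1]. What this note contributes is a direct route to that estimate, and the observation that it also settles stopping and ascent.

## 3. The convergence theorem and how to prove it

The first lemma is the only place where convexity enters. Write $a^+$ for the componentwise positive part of a vector $a$, and $\|\cdot\|$ for the Euclidean norm. Note that $a\le b$ implies $\|a^+\|\le\|b\|$.

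**Lemma 3.1.** *Under (A1) and (A2), $\max_{y\in\Sigma}c(y)=\mu^*$.*

**Proof.** Let $\nu:=\max_\Sigma c$. A solution $x^*$ of $(P)$ satisfies $f(x^*)\le\mu^*g(x^*)$, so $r(x^*,y)\le\mu^*$ for all $y\in\Sigma$. Thus $\nu\le\mu^*$.

The components of $h:=f-\nu g$ are convex, because either $g$ is affine, or $f\ge0$ and then $\nu\ge0$. Let $\bar x$ minimize $\|h(\cdot)^+\|$ on $\mathcal X$, and put $p:=h(\bar x)^+$. If $p=0$, then $f(\bar x)\le\nu g(\bar x)$, so $\mu^*\le\nu$ as required.

Suppose $p\ne0$. Then $c(p/e^Tp)\le\nu$, so by (1) some $x\in\mathcal X$ has $p^Th(x)\le0$. For $0<t<1$, convexity gives $h((1-t)\bar x+tx)\le(1-t)p+th(x)$. By the choice of $\bar x$,

$$\|p\|^2\le\|(1-t)p+th(x)\|^2\le(1-t)^2\|p\|^2+t^2\|h(x)\|^2.$$

The right-hand side is $(1-2t)\|p\|^2+O(t^2)$, which is less than $\|p\|^2$ for small $t$. This is a contradiction. □

The second lemma describes one iteration.

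**Lemma 3.2.** *Assume (A1) and (A2). Let $y_*$ solve $(Q)$, let $\mu\in\mathbb R$, and let $z$ maximize $F(\cdot,\mu)$ on $\Sigma$. If $u\in\mathcal X_{y_*}(\mu)$ and $v$ minimizes $r(\cdot,z)$ on $\mathcal X$, then*

$$(\mu^*-\mu)\,y_*^Tg(u)\ \le\ F(y_*,\mu)\ \le\ F(z,\mu)\ \le\ (c(z)-\mu)\,z^Tg(v).\tag{2}$$

**Proof.** The first inequality follows from (1) at $(u,y_*)$, since $r(u,y_*)\ge c(y_*)=\mu^*$. The second is the choice of $z$. The third follows from (1) at $(v,z)$, since $v$ is feasible in the minimum defining $F(z,\mu)$. □

Let $k^*\in\{1,2,\dots\}\cup\{\infty\}$ be the number of executions of Step 1, and write $\mu_k:=c(y_k)$. The constants of [1] are

$$\Delta_k(y):=\max\{y^Tg(x):x\in\mathcal X_y(\mu_k)\},\qquad \delta_{k+1}:=\min\{y_{k+1}^Tg(x):x\in\mathcal X,\ r(x,y_{k+1})=\mu_{k+1}\}.\tag{3}$$

Both extrema are over nonempty compact sets, so they are attained.

**Theorem 3.1** ([1, Theorem 3.1]). *Under (A1) and (A2), every run of Algorithm 2.1 has the following properties.*

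*(a) The values $\mu_k$, $0\le k<k^*$, are strictly increasing. For $0\le k<k^*$, the point $y_k$ solves $(Q)$ if and only if $k+1=k^*$. In particular, no iterate is optimal if $k^*=\infty$.*

*(b) If $k^*$ is finite, then $\mu_{k^*-1}=\mu_{k^*}=\mu^*$.*

*(c) For every solution $y_*$ of $(Q)$ and $0\le k<k^*$,*

$$0\le\mu^*-\mu_{k+1}\le\Bigl(1-\frac{\Delta_k(y_*)}{\delta_{k+1}}\Bigr)(\mu^*-\mu_k).\tag{4}$$

*(d) If $k^*=\infty$, then $\mu_k\to\mu^*$ at least linearly, and every accumulation point of $(y_k)$ solves $(Q)$.*

**Proof.** By Lemma 3.1, all $\mu_k$ are at most $\mu^*$. Fix $k<k^*$ and a solution $y_*$ of $(Q)$. Apply (2) with $\mu=\mu_k$ and $z=y_{k+1}$, choosing $u$ and $v$ to attain the extrema in (3):

$$(\mu^*-\mu_k)\,\Delta_k(y_*)\ \le\ F(y_{k+1},\mu_k)\ \le\ (\mu_{k+1}-\mu_k)\,\delta_{k+1}.\tag{5}$$

If $\mu_k<\mu^*$, all three terms are positive, so the algorithm continues and $\mu_{k+1}>\mu_k$. If $\mu_k=\mu^*$, the left term is zero and the right term is at most zero. All three then vanish, so the algorithm stops and $\mu_{k+1}=\mu^*$. This proves (a) and (b).

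Dividing the outer terms of (5) by $\delta_{k+1}$ and subtracting them from $\mu^*-\mu_k$ gives (c).

The factor in (4) is at most $1-\delta/\Delta<1$, so $\mu_k\to\mu^*$ at least linearly if $k^*=\infty$. By upper semicontinuity, any accumulation point $\bar y\in\Sigma$ has $c(\bar y)\ge\lim\mu_k=\mu^*$. This proves (d). □

**Remark.** In [1] the points $y_k$ are said to be nonoptimal for all $0\le k<k^*$. For finite $k^*$ the index $k^*-1$ has to be excluded, since $y_{k^*-1}$ is the optimal point that the algorithm returns. For example, if $m=1$ then $y_0$ is optimal and $k^*=1$. Part (a) gives the exact range, and all other assertions of the original theorem are included unchanged.

## 4. The type-2 version and superlinear convergence

The definitions of $r$, $c$, $F$ and $\mathcal X_y$, and those in (3), make sense for every nonzero $y\ge0$. Multiplying $y$ by a positive number multiplies $F$ by that number and leaves $r$, $c$ and $\mathcal X_y$ unchanged.

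Fix $0<\alpha\le\beta$. For weights $w_k\in[\alpha,\beta]^m$, which may be chosen during the run, put

$$\Sigma_k:=\{y\ge0:w_k^Ty=1\}.$$

**Algorithm 4.1** (Scaled dual algorithm). Run Algorithm 2.1 with $y_0\in\Sigma_0$, and with $\Sigma_k$ in place of $\Sigma$ in Step 1.

The choice $w_k=e$ gives Algorithm 2.1. The type-2 algorithm [1, Algorithm 4.1] divides $f_i$ and $g_i$ by $g_i(x_k)$ in iteration $k$, where $x_0\in\mathcal X$ is arbitrary and each later $x_k$ solves the preceding single-ratio problem. Absorbing this divisor into the $i$th coordinate of $y$, a substitution also used in [1], turns it into Algorithm 4.1 with $w_k=g(x_k)\in[\delta,\Delta]^m$. The next result therefore gives the convergence and error bound of [1, Theorem 4.1] in these coordinates.

**Theorem 4.1.** *Under (A1) and (A2), Theorem 3.1 holds for Algorithm 4.1, where "$y$ solves $(Q)$" is read as $c(y)=\mu^*$, and $y_*$ in (4) is any point of $\Sigma_{k+1}$ with $c(y_*)=\mu^*$.*

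**Proof.** By Lemma 3.1 and scale invariance, the maximum of $c$ on each $\Sigma_k$ is $\mu^*$. The proof of Lemma 3.2 thus applies with $\Sigma_{k+1}$ in place of $\Sigma$. This gives (5), and (a)–(c) follow as before.

Every $y\in\Sigma_k$ satisfies $1/\beta\le e^Ty\le1/\alpha$, and so $\delta/\beta\le y^Tg(x)\le\Delta/\alpha$. Hence the factor in (4) is at most $1-\alpha\delta/(\beta\Delta)$, and the iterates stay in a compact set of nonzero vectors. Since $c$ is upper semicontinuous there, (d) follows. □

For superlinear convergence, $y_*$ is taken, as in [1], to be a suitably normalized limit of iterates. The following statement contains both Lemma 3.3 and Lemma 4.1 of [1].

**Lemma 4.1.** *Assume (A1) and (A2). Suppose that, for every solution $y_*$ of $(Q)$, the function $y_*^Tg$ is constant on the set of minimizers of $r(\cdot,y_*)$. This holds in particular if the minimizer is unique. Then every infinite run of Algorithm 4.1, and hence of Algorithm 2.1, satisfies*

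$$q_k:=\frac{\mu^*-\mu_{k+1}}{\mu^*-\mu_k}\longrightarrow0.$$

**Proof.** By Theorem 4.1, $q_k\in[0,1]$ and $\mu_k\to\mu^*$. Let $v_k$ minimize $r(\cdot,y_{k+1})$. Pass to a subsequence of indices $k$ along which $q_k$ tends to its upper limit, $y_{k+1}\to\bar y$ and $v_k\to\bar v$. Then $c(\bar y)=\mu^*$ and $r(\bar v,\bar y)=\lim\mu_{k+1}=\mu^*$. Also

$$s_k:=w_{k+1}^T\bar y=1+w_{k+1}^T(\bar y-y_{k+1})\to1.$$

Choose $u_k\in\mathcal X_{\bar y}(\mu_k)$, and thin the subsequence so that $u_k\to\bar u$. The chain (2) on $\Sigma_{k+1}$, with $y_*=\bar y/s_k$, gives

$$0\le(\mu^*-\mu_k)\,\bar y^Tg(u_k)\le\bar y^T\bigl(f(u_k)-\mu_kg(u_k)\bigr)\le s_k(\mu_{k+1}-\mu_k)\,y_{k+1}^Tg(v_k).\tag{6}$$

The last term tends to zero, so $r(\bar u,\bar y)=\mu^*$. Thus both $\bar u$ and $\bar v$ minimize $r(\cdot,\bar y)$. Since $\bar y/e^T\bar y$ solves $(Q)$, the hypothesis gives $\bar y^Tg(\bar u)=\bar y^Tg(\bar v)$. By (6), along the subsequence,

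$$q_k\le1-\frac{\bar y^Tg(u_k)}{s_k\,y_{k+1}^Tg(v_k)}\longrightarrow0.$$

Hence the upper limit of the full sequence is zero. □

## 5. A numerical example

Fix $\varepsilon>0$ and take

$$\mathcal X=[0,1],\qquad f_1(x)=-f_2(x)=(1+\varepsilon)x-\varepsilon,\qquad g_1(x)=g_2(x)=1+x.$$

Then (A1) and (A2) hold. Write $y=\tfrac12(1+s,\,1-s)^T$ with $-1\le s\le1$. The objectives defining $c$ and $F$ are monotone in $x$, so

$$c(y)=\min\{-\varepsilon s,\ s/2\},\qquad F(y,\mu)=\min\{-\varepsilon s-\mu,\ s-2\mu\}.$$

Thus $\mu^*=0$, and the only solution $y_*$ of $(Q)$ has $s=0$. For $-\tfrac12\le\mu<0$, the unique maximizer of $F(\cdot,\mu)$ has $s=\mu/(1+\varepsilon)$, and there $c=s/2$. Started at $s=-1$, Algorithm 2.1 therefore produces

$$\mu_k=-\tfrac12\,(2+2\varepsilon)^{-k}.$$

Here $\mathcal X_{y_*}(\mu_k)=\{0\}$, while $r(\cdot,y_{k+1})$ is minimized only at $x=1$. So $\Delta_k(y_*)=1$ and $\delta_{k+1}=2$, and the factor in (4) is $1/2$. The true factor is $1/(2+2\varepsilon)$, which tends to $1/2$ as $\varepsilon\downarrow0$.

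Consequently, the right-hand side of (4) cannot be multiplied by a universal constant smaller than one. The convergence in this example is exactly linear, so the additional hypothesis of Lemma 4.1 cannot be omitted.
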